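# A Tight Time–Space Tradeoff for Quantum Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the time to find a $(\delta,\epsilon)$-Goldstein stationary point of a $d$-dimensional stochastic Lipschitz objective depends on the number of qubits. We give a zeroth-order method that makes $\tilde O(d\delta^{-1}\epsilon^{-2})$ function value queries and keeps only $O(\log(d/\delta\epsilon))$ qubits outside the oracle. The method of Liu, Guan, He and Lui makes $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries and keeps at least $d$ qubits. With $q$ qubits, for any $q$ from logarithmic up to $\max\{\sqrt d,d\epsilon\}$, our method takes $T=\tilde O(dq^{-1}\delta^{-1}\epsilon^{-2})$ rounds of queries. We prove the matching bound $qT=\tilde\Omega(d\delta^{-1}\epsilon^{-2})$ for all quantum algorithms, even with unlimited classical memory, as soon as $d$ and $1/\epsilon$ exceed a squared logarithm. In the same range, classical algorithms need $\tilde\Omega(d\delta^{-1}\epsilon^{-3})$ evaluations. Once qubits are counted, the quantum advantage is therefore a factor $\tilde\Theta(1/\epsilon)$, and logarithmically many qubits attain all of it.

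## 1 Introduction

Our subject is the stochastic problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E_\xi[F(x;\xi)],$$

in which every component $F(\cdot;\xi)$ is $L$-Lipschitz and is accessed through its values. Neither convexity nor smoothness is assumed. The standard tractable goal for this class is a $(\delta,\epsilon)$-Goldstein stationary point [1].

Classical zeroth-order methods for this goal have improved from $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ queries [2] to $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ [3] and then to $O(d\delta^{-1}\epsilon^{-3})$ [4]. The factor $\delta^{-1}\epsilon^{-3}$ is needed even by first-order methods [5, 6]. Zhang et al. [7] proved the joint bound $\Omega(d\delta^{-1}\epsilon^{-3})$ on Euclidean balls. Xia and Yuan [8] proved it on $\mathbb R^d$, for polynomially large dimension and a bounded range of initial gaps.

Liu, Guan, He and Lui [9] obtained a quantum speedup. Their method QGFM+ makes $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries, which improves on [4] when $d\ll\epsilon^{-4/3}$. Like other quantum stochastic methods [10, 11], it rests on multivariate mean estimation [12], a descendant of Jordan's gradient algorithm [13]. It therefore holds a $d$-dimensional vector in superposition. Liu et al. pay attention to small devices, and they leave open how to build their sampling oracles with few auxiliary qubits. Since $d$ counts the parameters of a model, that problem is part of a larger one:

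*How many qubits does a speedup for non-smooth non-convex optimization need, and what is the best speedup that a given number of qubits allows?*

**Table 1.** Zeroth-order complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point when the Lipschitz constant and initial gap equal one. Here $\Lambda=\ln(3d/\delta\epsilon)$ and $\Lambda\lesssim q\le\max\{\sqrt d,d\epsilon\}$. The lower bounds assume $\min\{d,1/\epsilon\}\gtrsim\Lambda^2$.

| Method | Oracle | Qubits | Complexity | Reference |
|---|---|---|---|---|
| Kornowski–Shamir | classical | 0 | $O(d\delta^{-1}\epsilon^{-3})$ queries | [4] |
| QGFM+ | quantum | at least $d$ | $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries | [9] |
| QDMM | quantum | $O(\Lambda)$ | $\tilde O(d\delta^{-1}\epsilon^{-2})$ queries | Theorem 4.1 |
| QDMM | quantum | $q$ | $\tilde O(dq^{-1}\delta^{-1}\epsilon^{-2})$ rounds | Theorem 4.1 |
| Lower bound | quantum | $q$ | $\tilde\Omega(dq^{-1}\delta^{-1}\epsilon^{-2})$ rounds | Theorem 5.1 |
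| Lower bound | classical | 0 | $\tilde\Omega(d\delta^{-1}\epsilon^{-3})$ queries | Theorem 5.1 |

We answer this question up to logarithmic factors in the range of Table 1. Our contributions are the following.

- We construct an estimator for averages of smoothed gradients whose error is Gaussian. It uses logarithmically many qubits and only classical samples of $\xi$, so no quantum sampling oracle is needed (Section 3).
- We propose the quantum dyadic momentum method (QDMM). It re-estimates gradient sums over dyadic time intervals, with weights that turn the estimation errors into the momentum refreshments of a Hamiltonian system. It improves the query bound of QGFM+ in both $d$ and $\epsilon$ (Section 4).
- We prove a matching lower bound on the total number of qubits sent through the oracle. The same construction extends the classical lower bound on $\mathbb R^d$ to polylogarithmic dimension, so the separation holds for one problem class and one set of parameters (Section 5).

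Several ingredients come from earlier work. Dyadic aggregation is the binary tree mechanism [14], which was applied to private Goldstein stationarity in [15]. Momentum refreshment comes from Hamiltonian Monte Carlo [16]. Balancing noise against friction underlies colored-noise thermostats [17] and stochastic gradient Hamiltonian Monte Carlo [18]. Exponential step lengths are from [19]. Our lower bound follows the chain approach of [20] and uses the hybrid argument [21], as in [22, 23]. Its closest relative is [8], which also gates a chain by estimation problems and nests chains recursively. Parity was used for quantum mean estimation lower bounds in [12].

## 2 Preliminaries

### 2.1 Quantum Computing with Few Qubits

The oracle of [9] is $\mathbf U_F:|x,\xi,b\rangle\mapsto|x,\xi,b+F(x;\xi)\rangle$. We separate the qubits of the optimizer from the scratch space used to evaluate $F$.

**Definition 2.1 (Query of width $w$).** Let $w\ge1$. A classical controller chooses a table $(x_i,\xi_i,\varphi_i)_{i\in\{0,1\}^w}$ with $\varphi_i:\mathbb R\to\mathbb R$. The query acts on $w$ qubits by

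$$|i\rangle\longmapsto \exp\big(\mathrm i\,\varphi_i(F(x_i;\xi_i))\big)\,|i\rangle .$$

Such a query costs two calls to $\mathbf U_F$: look up $(x_i,\xi_i)$, evaluate, apply the phase, and uncompute. The scratch space is blank again afterwards. Conversely, adding a rounded function value into a register is a phase operation in the Fourier basis of that register. A call to $\mathbf U_F$ on $w$ qubits in total is thus a query of width $w$, and our lower bound covers algorithms that call $\mathbf U_F$ directly.

**Definition 2.2 (Qubits, rounds and volume).** Between queries, an algorithm may perform arbitrary quantum operations and measurements on its qubits. It has unlimited classical memory and can draw classical samples of $\xi$. A *round* consists of queries on disjoint sets of qubits. The *volume* is the sum of the widths of all queries.

Resource bounds must hold on every run. An algorithm with $q$ qubits and $T$ rounds has volume at most $qT$.

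**Remark 2.3.** The scratch space need not hold a whole point. Suppose that $F$ is computed from a read-only input with $S$ bits of workspace, including its input pointers. Input bits can then be looked up from the table when needed, and reversible simulation [24] adds only $O(S)$ qubits. As in [9], we do not count gates.

We use the following form of Hamiltonian simulation.

**Proposition 2.4 ([25]).** Let $U$ be a unitary whose block $(\langle0|\otimes I)U(|0\rangle\otimes I)$ is a Hermitian matrix $A$. For $t>0$, the operator $e^{\mathrm itA}$ can be implemented to error $\kappa\le1/2$ with $O(t+\log(1/\kappa))$ controlled uses of $U$ and $U^\dagger$, and $O(1)$ further qubits.

### 2.2 Non-convex Non-smooth Optimization

**Assumption 1.** Every $F(\cdot;\xi)$ is $L$-Lipschitz. We are given $x_{\rm in}$ with $f(x_{\rm in})-f^*\le\Delta$, where $f^*=\inf f$.

Throughout, $\epsilon\le L$ and $\Delta\ge L\delta$. For smaller gaps the upper bound holds with $\Delta+L\delta$ in place of $\Delta$, as in [9]. We put

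$$\Lambda=\ln\frac{3d\Delta}{\delta\epsilon}.$$

A tilde hides powers of $\Lambda$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 2.5 ([1]).** Let $\partial f$ be the Clarke subdifferential, and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. The point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

Our smoothed surrogate is $\phi(x)=\mathbb E f(x+\delta w/2)$, with $w$ uniform in the unit ball. Clearly $\phi\ge f^*$.

**Proposition 2.6 ([2]).** The function $\phi$ is $L$-Lipschitz, and $|\phi-f|\le L\delta/2$. Its gradient is $H$-Lipschitz with $H=C\sqrt dL/\delta$, and $\nabla\phi(x)\in\partial_{\delta/2}f(x)$.

## 3 A Gaussian Quantum Estimator with Few Qubits

Our method needs to know the law of the estimation error. A bound on its variance would not suffice.

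**Theorem 3.1.** Suppose Assumption 1 holds. Let $\mu=\sum_sc_s\nabla\phi(x_s)$ be a finite convex combination with known points and weights. Let $\tau>0$, $\beta\in(0,1/2)$ and $\lambda=\ln\big(d(L/\tau+\tau/L)/\beta\big)$. With $q\ge C\lambda$ qubits, one can draw a vector whose law is within total variation distance $\beta$ of $\mathcal N(\mu,\tau^2I_d)$ in

$$O\Big(\lambda^{C}\Big(1+\frac{\sqrt d\,L}{\tau\min\{q,d\}}\Big)\Big)$$

rounds.

The proof is in Appendix A. It splits $\mathbb R^d$ along a random basis. For small $\tau$, each coordinate is obtained by phase estimation with a Gaussian window, as in [26]. For large $\tau$, whole blocks of coordinates are obtained by classical rejection sampling with a Poisson coin [27].

**Remark 3.2.** The cost does not depend on the number of points $x_s$. Estimating one sum of $2^j$ gradients therefore costs no more than estimating its $2^j$ terms separately at the same noise level.

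## 4 A Quantum Algorithm for Finding the Goldstein Stationary Point

On logarithmically many qubits, an estimate with Euclidean error $\epsilon$ costs $\tilde O(dL/\epsilon)$ queries. Our target allows only $\tilde O(1)$ such estimates for each decrease of $\delta\epsilon$ in the objective, although that decrease may take many adaptive steps. We therefore take steps with very noisy estimates and correct them later by re-estimating longer sums.

The method runs for $M$ phases of $K=2^J$ steps. Put $m=J+1$. Let $K\ge2$ be the least power of two satisfying the first condition below, and set

$$K\ge Cm^2\frac L\epsilon\min\Big\{\sqrt d,\frac L\epsilon\Big\},\quad b=\frac{\delta}{110m^2K},\quad\theta=\frac{b^2}d,\quad\eta=\frac{22b}{K\epsilon},\quad M=\Big\lceil\frac{4840m^2\Delta}{\delta\epsilon}\Big\rceil.\tag{1}$$

We use one of two step rules.

- **Rule I**, if $\sqrt d\le L/\epsilon$: take $\alpha=1/2$ and $r_t=1$.
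- **Rule II**, otherwise: take $\alpha=0$ and let the $r_t$ be independent exponential variables of mean one.

Write $g_s=\nabla\phi(x_s)$ and $t_j=2^j\lfloor t/2^j\rfloor$, and define

$$S(t,t')=\eta\sum_{s=t}^{t'-1}\big(\alpha g_s+(1-\alpha)g_{s+1}\big).$$

**Algorithm 1: Quantum Dyadic Momentum Method (QDMM)**

1. Draw $x_0\sim\mathcal N(x_{\rm in},\theta I)$.
2. For $t=0,\dots,MK-1$:
   - For each $j\in\{0,\dots,J\}$ with $2^j\mid t$, use Theorem 3.1 to redraw $u_j\sim\mathcal N(-\mu_{j,t},\theta I)$, where
   $$\mu_{j,t}=(J-j)\,S(t_{j+1},t)+\mathbf 1_{\{j=0\}}\,m\alpha\eta\, g_t .$$
   - Set $v_t=u_0+\dots+u_J$ and $x_{t+1}=x_t+r_tv_t$.
3. Return $x_{iK}$ for a uniformly random $i\in\{0,\dots,M-1\}$.

**Theorem 4.1.** Under Assumption 1 and for every $q\ge C\Lambda$, Algorithm 1 returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$. It uses $q$ qubits and

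$$\tilde O\Big(\Big(\frac dq+\min\Big\{\sqrt d,\frac L\epsilon\Big\}\Big)\frac{L\Delta}{\delta\epsilon^2}\Big)$$

rounds. In particular, $O(\Lambda)$ qubits and $\tilde O(dL\Delta\delta^{-1}\epsilon^{-2})$ queries suffice.

The proof is in Appendix B. The errors in $v_t$ are as large as the signal and persist over many steps, so the usual descent analysis does not apply. The weights $J-j$ make the iterates coincide with those of a particle carrying $m$ momenta, of which the $j$-th is refreshed every $2^j$ steps. Refreshment cannot increase free energy. This bounds the average gradient and the distance travelled in a typical phase.

**Remark 4.2.** Each quantum subroutine uses $O(\Lambda)$ qubits and is measured after $\tilde O(L/\epsilon)$ queries. For larger $q$, the algorithm runs such subroutines side by side, with no entanglement between them.

## 5 Matching Lower Bounds

**Theorem 5.1.** Suppose $\min\{d,L/\epsilon\}\ge C\Lambda^2$. Consider algorithms that find a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$ on every instance of Assumption 1.

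1. Every quantum algorithm has volume $\Omega\big(dL\Delta\delta^{-1}\epsilon^{-2}\Lambda^{-3}\big)$, however much quantum memory it has.
2. Every classical randomized algorithm makes $\Omega\big(dL^2\Delta\delta^{-1}\epsilon^{-3}\Lambda^{-1}\big)$ queries, even if values are exact and samples can be reused.

Both statements hold with $\xi$ uniform on a known finite set.

Together with Theorem 4.1, this gives our main result.

**Corollary 5.2 (Time–space tradeoff).** Suppose $\min\{d,L/\epsilon\}\ge C\Lambda^2$ and $C\Lambda\le q\le\max\{\sqrt d,d\epsilon/L\}$. The optimal number $T$ of rounds with $q$ qubits satisfies

$$qT=\tilde\Theta\Big(\frac{dL\Delta}{\delta\epsilon^2}\Big).$$

Theorem 5.1 is proved in Appendix E by forcing the algorithm to solve many copies of the following problem in sequence.

An instance of $\mathrm{Mean}(k,R)$ is a list $G_1,\dots,G_n\in\mathbb R^k$ with $\|G_\xi\|\le R$, whose mean $s$ satisfies $\|s\|\le1$. The task is to output $y$ with $\|y-s\|\le1/5$. A quantum query applies phases $\varphi_i(G_{\xi_i})$, for arbitrary functions $\varphi_i$. A classical query returns an exact inner product $\langle a,G_\xi\rangle$.

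**Lemma 5.3.** Let $R\ge3$ and $k\ge C\ln^2(kR)$. Each statement below holds for some $n$ and some distribution on instances of $\mathrm{Mean}(k,R)$.

1. Volume $cRk/\ln^2(kR)$ gives success probability at most $\exp(-ck/\ln(kR))$.
2. At most $cR^2k$ classical queries give success probability at most $\exp(-ck)$.

To arrange the copies, take a complete binary tree of height $h$. Its leaves lie at level $0$ and are numbered $1,\dots,2^h$ from the left. Leaf $i$ carries an instance $G^i$ with mean $s^i$. Every node $u$ carries a vector $v_u$ in the unit ball of $\mathbb R^{k'}$.

A point $x$ consists of a block $y\in\mathbb R^k$ and two blocks $z_{l,\rm left},z_{l,\rm right}\in\mathbb R^{k'}$ for each level $l$. A node $u$ of level $l$ uses the block $z_u$ of its level and side, with the root counted as left. Put

$$\rho_u=\|2^{-l}z_u-v_u\|.$$

Let $U_i$ be the set of nodes whose subtree contains a leaf numbered $i$ or higher. Call $x$ *$i$-revealing* if $\|y-s^i\|\le1/5$, or if $\rho_u\le1/2$ for some $u\in U_i$.

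**Lemma 5.4.** These data define components $F(\cdot;\xi)$, $\xi\in[n]$, in dimension $k+2(h+1)k'$ with the following properties.

- (a) Each component is $O(R+h^2)$-Lipschitz. Their mean $f$ has an $O(1)$-Lipschitz gradient, and $f(0)-f^*=O((h+1)2^h)$.
- (b) If $\rho_{\rm root}>1/5$, then $\|\nabla f(x)\|\ge1/10$.
- (c) At points that are not $i$-revealing, $F$ agrees with a function
$$F^{(i)}(x;\xi)=A_i(x,\xi)+\langle B_i(x),G^i_\xi\rangle.$$
Here $A_i$ and $B_i$ are determined by $G^1,\dots,G^{i-1}$ and by the $v_u$ with $u\notin U_i$.

**Remark 5.5 (Smooth objectives).** After rescaling, the hard objective is $O(\epsilon/\delta)$-smooth. Conversely, an $(\epsilon/2\ell,\epsilon/2)$-Goldstein stationary point of an $\ell$-smooth function has gradient norm at most $\epsilon$. So both theorems apply, with $\delta=\Theta(\epsilon/\ell)$, to finding $\epsilon$-stationary points of $\ell$-smooth objectives under Assumption 1. In the corresponding parameter range, the optimal volume is $\tilde\Theta(dL\ell\Delta\epsilon^{-3})$.

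## 6 Conclusion and Future Work

We have shown that the product of qubits and query rounds needed for Goldstein stationarity is $\tilde\Theta(d\delta^{-1}\epsilon^{-2})$. Logarithmically many qubits give a speedup of order $1/\epsilon$ over every classical zeroth-order method, and this speedup persists in high dimension. Three matters remain open here: the number of rounds when $q>\max\{\sqrt d,d\epsilon/L\}$, the tradeoff when a large register may make only one query per round, and the gate complexity, including table lookups.

## A The Proof of Theorem 3.1

Let $\Gamma=A\lambda$, where the constant $A$ is chosen last. Call a quantity *negligible* if it is at most $e^{C\lambda-c\Gamma}$, with $c,C$ independent of $A$. This property survives fixed positive powers, and multiplication by polynomials in $d$, $L/\tau$, $\tau/L$ and $\Gamma$. It suffices to make the total error negligible, since it is then at most $\beta$ for large $A$.

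**A bounded directional estimate.** Put $\nu=\delta e^{-\Gamma}$ and $B=L\sqrt{\Gamma/d}$. A sample $\omega=(X,\xi)$ consists of $\xi$ and an independent point $X=x_s+\delta w/2$, where $s$ has law $(c_s)$ and $w$ is uniform in the unit ball. For a unit vector $a$, let

$$Y^0_\omega(a)=\frac{F(X+\nu a;\xi)-F(X-\nu a;\xi)}{2\nu}.$$

Proposition 2.6 gives $|\mathbb E_\omega Y^0_\omega(a)-\langle\mu,a\rangle|\le H\nu/2$. As a function of $a$, the quotient is odd, $L$-Lipschitz and bounded by $L$. Lévy's inequality on the sphere gives $\Pr_a[|Y^0_\omega(a)|>B]\le2e^{-c\Gamma}$ for uniform $a$.

Define $Y_\omega(a)$ by rounding both function values to multiples of $\nu Le^{-\Gamma}$ and clipping the quotient to $[-B,B]$. The rounded difference has $O(e^\Gamma)$ possible values. Two queries therefore compute it by modular addition into $O(\Gamma)$ qubits. With $\bar Y(a)=\mathbb E_\omega Y_\omega(a)$, we obtain that

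$$\mathbb E_a\big|\bar Y(a)-\langle\mu,a\rangle\big|/\tau\quad\text{is negligible.}\tag{2}$$

Draw a Haar-random orthonormal basis and split it into blocks. Given the basis, the target law is the product of its marginals on the blocks, and we sample the blocks independently. It is enough to show that each block has negligible error on average over the basis.

**Case 1: $\tau^2\ge\Gamma B^2$.** Put $p=\min\{d,\lfloor\tau^2/(\Gamma B^2)\rfloor\}$. Use $\lceil d/p\rceil=O(1+\Gamma\sqrt dL/\tau)$ blocks of dimension at most $p$.

For a block spanning $V$, propose $z\sim\mathcal N(0,I_V)$ and put $a=z/\|z\|$. Reject if $\|z\|B>\tau$. This event implies $\|z\|^2>\Gamma p$, so it has negligible probability. Otherwise draw $P\sim\mathrm{Poisson}(2)$ and independent samples $\omega_1,\dots,\omega_P$, and accept with probability

$$\prod_{i=1}^P\frac{1+\|z\|Y_{\omega_i}(a)/\tau}{2}.$$

Every factor lies in $[0,1]$. Given $z$, the acceptance probability is $W(z)/e$, where

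$$W(z)=\mathbf 1_{\{\|z\|B\le\tau\}}\exp\big(\|z\|\bar Y(a)/\tau\big).$$

The weight $W^*(z)=\exp(\langle\mu,z\rangle/\tau)$ would give exactly $\mathcal N(\mu_V/\tau,I_V)$, where $\mu_V$ is the projection of $\mu$ onto $V$.

Over the joint choice of $V$ and $z$, the direction $a$ is uniform and independent of $\|z\|$. By (2) and Markov's inequality, $|W-W^*|$ is negligible outside an event of negligible probability. We also have $W\le e$ and

$$\mathbb E(W^*)^2\le\mathbb E\exp\Big(\frac{2L^2\|z\|^2}{d\tau^2}\Big)\le\Big(1-\frac4{\Gamma^2p}\Big)^{-p/2}\le2 .$$

By Cauchy–Schwarz, $\mathbb E|W-W^*|$ is negligible. Since $\mathbb E_zW^*\ge1$ for every $V$, the normalized laws are at negligible expected distance. We output $\tau z$ for the first accepted $z$.

A trial accepts with probability at least $e^{-2}/2$. Capping the number of trials and each $P$ at $\lceil\Gamma\rceil$ adds negligible error. A block then costs $O(\Gamma^2)$ queries.

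**Case 2: $\tau^2<\Gamma B^2$.** Use $d$ blocks of dimension one. For a basis vector $a$, draw $2^{\lceil\Gamma\rceil}$ classical samples $\omega_i$, and let $\hat Y$ be the average of the $Y_{\omega_i}(a)$. By (2) and the variance of an average, $\mathbb E|\hat Y-\langle\mu,a\rangle|/\tau$ is negligible. It therefore suffices to sample $\mathcal N(\hat Y,\tau^2)$.

Put

$$\vartheta=\frac{\hat Y}{\Gamma B}\in[-1,1],\qquad\sigma=\frac{\tau}{\Gamma B}<\Gamma^{-1/2},\qquad R=\lceil\sqrt\Gamma/\sigma\rceil.$$

Prepare the state proportional to $\sum_{|n|\le R}e^{-\sigma^2n^2}|n\rangle$.

The following circuit has $\operatorname{diag}(n\vartheta/R)$ as a block and makes four queries. Apply Hadamard gates to an index register $i$ and compute $Y_{\omega_i}(a)$. Rotate an ancilla so that its amplitude on $|0\rangle$ is $nY_{\omega_i}(a)/(R\Gamma B)$. Then uncompute, and apply the Hadamard gates again. By Proposition 2.4, we can apply $|n\rangle\mapsto e^{\mathrm in\vartheta}|n\rangle$ with negligible error. This takes $O(R+\Gamma)=O(\Gamma^2L/(\tau\sqrt d))$ queries and $O(\Gamma)$ qubits.

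Measure in the Fourier basis with a uniformly random frequency offset. The outcome $\zeta\in[-\pi,\pi)$ has density proportional to $\big|\sum_{|n|\le R}e^{-\sigma^2n^2+\mathrm in(\vartheta-\zeta)}\big|^2$. Extending the sum to $\mathbb Z$ changes it negligibly. Poisson summation gives

$$\sum_{n\in\mathbb Z}e^{-\sigma^2n^2+\mathrm in(\vartheta-\zeta)}=\frac{\sqrt\pi}{\sigma}\sum_{l\in\mathbb Z}e^{-(\vartheta-\zeta+2\pi l)^2/(4\sigma^2)}.$$

For $l\ne0$ we have $|\vartheta-\zeta+2\pi l|>2|l|$, so these terms have negligible sum. The law of $\zeta$ is thus at negligible distance from $\mathcal N(\vartheta,\sigma^2)$. We output $\Gamma B\zeta$.

**Rounds.** In both cases a block needs $O(\Gamma)$ qubits. Processing up to $\Theta(q/\Gamma)$ blocks at a time gives the stated bound. ∎

## B The Proof of Theorem 4.1

Let $N=MK$. We first analyze the algorithm with exact Gaussian draws. For a large enough constant in (1), we have $\eta L\le b$, $M\ge10m$ and $2\eta\Delta\le Mb^2$. We also have

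$$\eta HKm^4\le\tfrac1{24}\ \ \text{under Rule I},\qquad Km\eta^2L^2\le b^2\ \ \text{under Rule II}.\tag{3}$$

**Step 1: hidden momenta.** When $u_j$ is redrawn at time $t$, put $z_{j,t}=u_j+\mu_{j,t}$. Each $z_{j,t}$ has law $\mathcal N(0,\theta I)$ and is independent of everything drawn before it. Define

$$p_j(t)=z_{j,t_j}-S(t_j,t).$$

Since $S(t_j,t)=\sum_{i<j}S(t_{i+1},t_i)$, and $u_j$ was last drawn at time $t_j$,

$$v_t=\sum_{j=0}^Jz_{j,t_j}-\sum_{j<J}(J-j)S(t_{j+1},t_j)-m\alpha\eta g_t=\sum_{j=0}^J\big(p_j(t)-\alpha\eta g_t\big).\tag{4}$$

One step therefore acts on $(x,p_0,\dots,p_J)$ as follows.

1. Subtract $\alpha\eta\nabla\phi(x)$ from every $p_j$.
2. Add $r_t\sum_jp_j$ to $x$.
3. Subtract $(1-\alpha)\eta\nabla\phi(x)$ from every $p_j$.
4. Replace each $p_j$ with $2^j\mid t+1$ by a fresh $\mathcal N(0,\theta I)$ vector.

For the analysis we also perform this refreshment at time $N$.

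By (4), $(\mathbb E\|v_t\|^2)^{1/2}\le\sqrt m\,b+mK\eta L\le2mKb$. Since $\mathbb Er_t^2\le2$, it follows that

$$\big(\mathbb E\|x_N-x_{\rm in}\|^2\big)^{1/2}\le4mKNb.\tag{5}$$

**Step 2: refreshment dissipates free energy.** Let $\mathrm{Ent}$ denote differential entropy, and define the free energy

$$\mathcal G=\mathbb E\Big[\eta\phi(x)+\frac12\sum_j\|p_j\|^2\Big]-\theta\,\mathrm{Ent}(x,p_0,\dots,p_J).$$

Write $\mathcal G_t$ for its value after the refreshments at time $t$. The value $\mathcal G_0$ is finite. All second moments are finite, so $\mathcal G_t>-\infty$.

A momentum of level $j$ lives on a dyadic interval $I=[t-2^j,t]$. Put $S_I=S(t-2^j,t)$. The final value of this momentum is $p_I=z_{j,t-2^j}-S_I$. By subadditivity of entropy, refreshing it lowers $\mathcal G$ by at least

$$D_I=\theta\,\mathrm{KL}\big(\mathrm{Law}(p_I)\,\|\,\mathcal N(0,\theta I_d)\big).$$

The Donsker–Varadhan inequality, applied to $\|p\|^2/(4\theta)$, gives $\mathbb E\|p_I\|^2\le4D_I+(2\ln2)b^2$. Hence

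$$\mathbb E\|S_I\|^2\le8D_I+5b^2.\tag{6}$$

Let $D^{(i)}$ be the sum of $D_I$ over the dyadic intervals of phase $i$, and let $D=\sum_iD^{(i)}$. For $t$ in phase $i$, the nondegenerate intervals $[t_{j+1},t_j]$ with $j<J$ are distinct dyadic intervals of that phase. By (4), (6) and Cauchy–Schwarz,

$$\mathbb E\|v_t\|^2\le3mb^2+3m^3\big(8D^{(i)}+5mb^2\big)+\tfrac34m^2b^2.$$

Summing over $t$ yields

$$\sum_{t<N}\mathbb E\|v_t\|^2\le Km^4\big(20Mb^2+24D\big).\tag{7}$$

**Step 3: motion adds little free energy.** For fixed $r_t$, operations 1–3 are shears and preserve Lebesgue measure. Averaging over $r_t$ cannot lower the entropy. The energy changes by exactly

$$\eta\big[\phi(x_{t+1})-\phi(x_t)-\langle\alpha g_t+(1-\alpha)g_{t+1},v_t\rangle\big]+\frac{m\eta^2}2\big[(1-\alpha)^2\|g_{t+1}\|^2-\alpha^2\|g_t\|^2\big].$$

Under Rule I, the first bracket is at most $H\|v_t\|^2/2$, and the second bracket telescopes. By (3) and (7), the total expected increase is at most

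$$\tfrac5{12}Mb^2+\tfrac12D+\tfrac18mb^2\le\tfrac12Mb^2+\tfrac12D.$$

Under Rule II, put $\psi(r)=\phi(x_t+rv_t)$. Conditionally on $x_t$ and $v_t$,

$$\mathbb E[\psi(r_t)-\psi(0)]=\int_0^\infty\psi'(r)e^{-r}\,dr=\mathbb E\,\psi'(r_t).$$

The first bracket therefore has mean zero. By (3), the total expected increase is at most $Nm\eta^2L^2/2\le Mb^2/2$.

In both cases the increase is finite by Step 1, so $D$ is finite. We obtain

$$D\le Mb^2+2(\mathcal G_0-\mathcal G_N).$$

At times $0$ and $N$ all momenta are fresh. Also, $\mathbb E\phi(x_0)-f^*\le\Delta+L\delta/2+Lb\le2\Delta$. Gaussians maximize entropy for a given second moment, so (5) gives

$$\mathcal G_0-\mathcal G_N\le2\eta\Delta+\theta\big(\mathrm{Ent}(x_N)-\mathrm{Ent}(x_0)\big)\le Mb^2+b^2\ln(4mK^2M)\le2Mb^2.$$

The last inequality uses $K\le2^m$ and $M\ge10m$. Therefore $D\le5Mb^2$.

**Step 4: stationarity.** Let $I=[iK,(i+1)K]$ be the random output phase. By (6), $\mathbb E\|S_I\|^2\le45b^2$. Since $\eta K\epsilon=22b$, the vector $S_I/(\eta K)$ has norm above $\epsilon$ with probability at most $45/484<0.1$.

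By (7), the length of the path during $I$ has second moment at most $280K^2m^4b^2$. It exceeds $\delta/2$ with probability at most $1120/110^2<0.1$.

Suppose neither event occurs. Then $g_s\in\partial_{\delta/2}f(x_s)\subseteq\partial_\delta f(x_{iK})$ for every $s\in I$. The vector $S_I/(\eta K)$ is a convex combination of these gradients, so $x_{iK}$ is $(\delta,\epsilon)$-Goldstein stationary.

**Step 5: resources.** Apply Theorem 3.1 with $\beta=1/(10mN)$. The total simulation error is at most $0.1$, so the success probability is at least $0.7$.

Each $\mu_{j,t}$ is a nonnegative combination of gradients at known points. Its total weight $W$ is either zero, in which case no query is needed, or lies in $[\eta,m\eta2^{j+1}]$. We estimate $\mu_{j,t}/W$ with $\tau=\sqrt\theta/W$. Then $\lambda=O(\Lambda)$ and

$$\frac{\sqrt dL}\tau=\frac{dLW}b\le\frac{44m\,2^j\,dL}{K\epsilon}.$$

There are $MK/2^j$ draws at level $j$. Summing over the $m$ levels gives

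$$\tilde O\Big(MK+\frac{MdL}{\epsilon\min\{q,d\}}\Big)$$

rounds. When $q>d$, the first term dominates. Substituting (1) completes the proof. ∎

## C The Proof of Lemma 5.3

We begin with a bound for computing many parities.

**Lemma C.1.** Let $n$ be a power of two, and let $X_1,\dots,X_n$ be independent and uniform in $\{0,1\}^k$. Suppose queries apply arbitrary phases $\varphi_i(X_{\xi_i})$. An algorithm of volume $V$ outputs $X_1\oplus\dots\oplus X_n$ with probability at most

$$2^{-k}(2V+2)^{V/n+2\log_2n}.$$

*Proof.* Pad the algorithm so that its volume is exactly $V$. Let $o$ be its complete classical record, refined so that each measurement outcome has one Kraus operator. Sums over $o$ are read as integrals when necessary. The record fixes all tables, all widths and the output. Its probability is $\|\psi_o\|^2$, where $\psi_o$ is the unnormalized final state.

Insert basis projectors at every query. This writes $\psi_o$ as a sum over paths $(i_1,i_2,\dots)$. The *load* of a set $A\subseteq[n]$ on a path is the total width of the queries $t$ with $\xi_{i_t}\in A$.

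Starting from $[n]$, record the load of the left half and move to the lighter half, choosing the left half in a tie. Repeat until one index remains. Call the recorded list the *signature* $\sigma$ of the path. There are at most $Z=(V+1)^{\log_2n}$ signatures. A signature determines the sets whose loads were recorded. It also determines the final index $\xi(\sigma)$, whose load is at most $V/n$.

The *trace* $\pi$ of the path lists the pairs $(t,i_t)$ with $\xi_{i_t}=\xi(\sigma)$. Given $o$ and $\sigma$, there are at most $(V+1)^{V/n}$ choices for the times and $2^{V/n}$ choices for the indices. There are thus at most $P=(2V+2)^{V/n}$ traces. Grouping paths by signature and trace gives

$$\|\psi_o\|^2\le ZP\sum_{\sigma,\pi}\|\psi_{o,\sigma,\pi}\|^2.$$

Fix $\sigma$. For every input, $\sum_{o,\pi}\|\psi_{o,\sigma,\pi}\|^2\le1$. Indeed, modify the algorithm to accumulate coherently, in extra registers, the loads of the sets determined by $\sigma$ and the trace at $\xi(\sigma)$. If these registers are measured at the end, the terms of the sum are probabilities of disjoint outcomes.

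The vector $\psi_{o,\sigma,\pi}$ depends on $X_{\xi(\sigma)}$ only through a global phase. Given $o$ and the other strings, exactly one value of $X_{\xi(\sigma)}$ makes the output correct. Each signature therefore contributes at most $ZP2^{-k}$ to the success probability. The total is at most $Z^2P2^{-k}$. ∎

**Part 1.** Let $n=4^l$ be the largest power of four with $3n\le R$, and let $V=\lfloor cRk/\ln^2(kR)\rfloor$. For small $c$ and large $C$, Lemma C.1 shows that volume $(l+1)V$ computes the parities with probability at most $2^{-11k/12}$.

We reduce the parities to $l+1$ calls of a solver for $\mathrm{Mean}(k,R)$. Put $S=\sum_\xi X_\xi/\sqrt k$, so that $\|S\|\le n$. Suppose we know $\hat S$ with $\|S-\hat S\|\le r$, where $r\ge1$. The vectors

$$G_\xi=\frac{nX_\xi/\sqrt k-\hat S}{r}$$

have norm at most $2n+1\le R$ and mean $(S-\hat S)/r$, so they form a valid instance. A query to them is a query to $X$ of the same width.

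Round the solver's answer to a point $y$ of a fixed finite $1/20$-net of the ball of radius $2$. Replace $\hat S$ by $\hat S+ry$. If the solver succeeded, the error is now at most $r/4$. Starting from $\hat S=0$ and $r=n$, a run of $l+1$ successes brings the error to at most $1/4$.

Rounding $\sqrt k\,\hat S$ then recovers $\sum_\xi X_\xi$ in all but at most $k/4$ coordinates. There are at most $2^{0.812k}$ sets of at most $k/4$ coordinates. Guessing the set of wrong parities succeeds with probability at least $2^{-0.812k}$.

Only finitely many valid instances can occur in this reduction. Let $p=2^{-k/(10(l+1))}$. Suppose that every distribution on these instances admits a solver of volume $V$ with success probability above $p$. The success vectors of such solvers form a convex set. By the minimax theorem, one solver then succeeds with probability at least $p$ on each instance. The reduction computes the parities with probability at least

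$$p^{l+1}2^{-0.812k}=2^{-0.912k}>2^{-11k/12},$$

which is a contradiction. Since $l+1=O(\ln(kR))$, Part 1 follows.

**Part 2.** Let $n=\lfloor R^2\rfloor$ and draw $G_\xi\sim\mathcal N(0,\frac n{4k}I_k)$ independently. The instance is valid except with probability $(n+1)e^{-ck}\le1/2$.

After at most $nk/2$ adaptive linear queries, the conditional law of $s$ is Gaussian with covariance $\Sigma=\frac1{4kn}\sum_\xi\Pi_\xi$. Here $\Pi_\xi$ projects onto the orthogonal complement of the directions queried at $\xi$. Thus $\operatorname{Tr}\Sigma\ge1/8$ and $\Sigma\preceq I/(4k)$.

For any output $y$, the variable $\|y-s\|$ has conditional second moment at least $1/8$ and variance at most $1/(4k)$. Its mean is therefore at least $0.3$. Gaussian concentration gives $\Pr[\|y-s\|\le1/5]\le e^{-k/50}$. Conditioning on validity at most doubles this probability. ∎

## D The Proof of Lemma 5.4

**Construction.** Fix smooth nonincreasing functions $a,w,\gamma$ on $[0,\infty)$, each constant near $0$, such that:

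- $a=1$ on $[0,\frac1{10}]$ and $a=0$ on $[\frac15,\infty)$;
- $w'\le-1$ on $[\frac1{10},\frac15]$ and $w=0$ on $[\frac12,\infty)$;
- $\gamma'\le-1$ on $[\frac15,4]$ and $\gamma=0$ on $[5,\infty)$.

Fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $[0,1]$ and $\kappa'=1$ on $[2,\infty)$. Let $\chi$ be a smooth convex radial function that equals $\|y\|^2/2$ for $\|y\|\le2$, is affine in $\|y\|$ for $\|y\|\ge3$, and has $\|\nabla^2\chi\|\le1$. Then $\|\nabla\chi\|\le3$.

For a node $u$ of level $l$, write $a_u=a(\rho_u)$, $w_u=2^lw(\rho_u)$ and $\gamma_u=2^l\gamma(\rho_u)$. Put

$$D_l=\big(6+w(0)+\gamma(0)\big)(l+1)2^l.$$

For the leaf $u$ numbered $i$, define

$$\Phi_u=-\langle s^i,\nabla\chi(y)\rangle-3-a(\|y-s^i\|)\,\gamma_u.\tag{8}$$

For a node $u$ of level $l\ge1$ with left child $u'$ and right child $u''$, define

$$\Phi_u=(1-a_{u'})\Phi_{u'}+a_{u'}(\Phi_{u''}-D_{l-1})-w_{u'}-w_{u''}-a_{u''}\gamma_u.\tag{9}$$

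Here $a_u=1$ signals that the subtree of $u$ is finished. Finishing the left child switches the lower blocks over to the right child. Finishing the right child turns on a force that leads $z_u$ to $2^lv_u$. Finally, let

$$f=\Phi_{\rm root}-w_{\rm root}+Q,\qquad Q=\chi(y)+\sum_{l,\rm side}2^l\kappa\big(2^{-l}\|z_{l,\rm side}\|\big).$$

The component $F(\cdot;\xi)$ is obtained by replacing $s^i$ with $G^i_\xi$ in the inner products of (8), and nowhere else. These inner products enter affinely, so $\mathbb E_\xi F=f$.

**Property (a).** Induction gives $-D_l\le\Phi_u\le0$. Since $Q\ge Q(0)=0$, the gap is at most $2D_h$.

At level $l$, the first two derivatives of $a_u$ have norms $O(2^{-l})$ and $O(4^{-l})$. Those of $w_u$ and $\gamma_u$ have norms $O(1)$ and $O(2^{-l})$. These bounds, and the bounds on the first three derivatives of $\chi$, do not depend on the dimension.

Let $L_l$ and $H_l$ be the suprema of $\|\nabla\Phi_u\|$ and $\|\nabla^2\Phi_u\|$ at level $l$. Then $L_0,H_0=O(1)$. The first two terms of (9) form a convex combination, so

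$$L_l\le L_{l-1}+O(2^{-l}D_l),\qquad H_l\le H_{l-1}+O(2^{-l}L_{l-1}+4^{-l}D_l).$$

Hence $L_l=O((l+1)^2)$ and $H_l=O(1)$.

For a component, each $\Phi_u$ changes by a convex combination of terms of size $O(R)$. The first recursion then holds with $D_l+O(R)$ in place of $D_l$, and with $L_0=O(R)$. This gives the bound $O(R+h^2)$. The function $Q$ has gradient $O(\sqrt{h+1})$ and Hessian $O(1)$.

**Property (b).** The *radial derivative at $u$* is the derivative in the block $z_u$ along the unit vector parallel to $2^{-l}z_u-v_u$. The radial derivative of $Q$ is nonnegative, because $\langle z,z-v\rangle\ge0$ whenever $\|z\|\ge1\ge\|v\|$. It is at least $1/2$ when $\rho_u>4$. Consequently,

$$Q-w_u-\gamma_u\ \text{ has radial derivative at least }1/2\text{ at }u\text{ whenever }\rho_u>1/5.\tag{10}$$

Fix $x$. Call $u$ *active* if $\rho_u>1/5$ and, near $x$,

$$f=Q+\Phi_u-w_u+\Psi,$$

where $\Psi$ does not involve $y$, $z_u$, or any block of lower level. The root is active by hypothesis. We show that an active node either certifies a large gradient or has an active child.

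Let $u$ be an active internal node. For every node $\tilde u$, the function $\Phi_{\tilde u}$ is nondecreasing in $\rho_{\tilde u}$. Also, $\Phi_{u''}-D_{l-1}\le\Phi_{u'}$. By (9), the function $\Phi_u+w_{u'}+w_{u''}$ is therefore nondecreasing in $\rho_{u'}$ and in $\rho_{u''}$. If either distance lies in $[\frac1{10},\frac15]$, the radial derivative of $f$ at that child is at least $1$.

Otherwise $a_{u'}$ and $a_{u''}$ are locally constant, with values in $\{0,1\}$. There are three cases.

- If $a_{u''}=1$, then (10) gives $\|\nabla f\|\ge1/2$.
- If $a_{u''}=0$ and $a_{u'}=0$, then $u'$ is active.
- If $a_{u''}=0$ and $a_{u'}=1$, then $u''$ is active.

Now let $u$ be an active leaf, numbered $i$. Again there are three cases.

- If $\|y-s^i\|<1/10$, then (10) applies.
- If $\|y-s^i\|\ge1/10$ and $\|y\|\le2$, then $\nabla_yf$ is $y-s^i$ times a scalar that is at least $1$, since $a'\le0$.
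- If $\|y\|>2$, then $\nabla_yf=\nabla\chi(y)-\nabla^2\chi(y)s^i$, which has norm at least $1$.

In every case $\|\nabla f(x)\|\ge1/10$.

**Property (c).** Define $F^{(i)}$ by setting $a_u=w_u=0$ for all $u\in U_i$, and by deleting the last term of (8) at leaf $i$. This changes nothing at points that are not $i$-revealing.

Consider a proper ancestor $u$ of leaf $i$. Its right child lies in $U_i$, so the terms $w_{u''}$ and $a_{u''}\gamma_u$ vanish. If leaf $i$ is in the subtree of $u'$, then (9) reduces to $\Phi_{u'}$. Otherwise the subtree of $u'$ is disjoint from $U_i$, and (9) is affine in $\Phi_{u''}$ with coefficients determined by that subtree. At leaf $i$, only $-\langle G^i_\xi,\nabla\chi(y)\rangle-3$ remains. Following the path from the root to leaf $i$ gives the stated form. ∎

## E The Proof of Theorem 5.1

**Scaling.** By Lemma 5.4(a) and (b), there are absolute constants $\delta_0,\epsilon_0>0$ such that every $(\delta_0,\epsilon_0)$-Goldstein stationary point of $f$ has $\rho_{\rm root}\le1/5$. Replacing $F(x;\xi)$ by

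$$\frac{\delta\epsilon}{\delta_0\epsilon_0}F(\delta_0x/\delta;\xi)$$

turns $(\delta_0,\epsilon_0)$-stationarity into $(\delta,\epsilon)$-stationarity.

Take $R=cL/\epsilon$, and let $h$ be the largest integer with $(h+1)2^h\le c\Delta/(\delta\epsilon)$. Then $h=O(\Lambda)$, and the number of leaves is

$$M=2^h=\Omega\Big(\frac{\Delta}{\delta\epsilon\Lambda}\Big).$$

Because $L/\epsilon\ge C\Lambda^2$, the rescaled instance satisfies Assumption 1 with $x_{\rm in}=0$. Take $k'=\lceil30\Lambda\rceil$ and $k=d-2(h+1)k'\ge d/2$. From now on we work in the unscaled coordinates.

Draw the $v_u$ independently and uniformly from the unit ball. Draw the $G^i$ independently from the relevant distribution of Lemma 5.3. Let $V$ be the integer budget in that lemma, and let $p$ be its bound on the success probability. Since $\ln(kR)\le\Lambda$, we have

$$V=\Omega\Big(\frac{dL}{\epsilon\Lambda^2}\Big)\ \text{ for Part 1},\qquad V=\Omega\Big(\frac{dL^2}{\epsilon^2}\Big)\ \text{ for Part 2}.$$

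For large $C$, we also have $p,2^{-k'}\le e^{-20\Lambda}$, $M\le e^\Lambda$ and $V\le e^{2\Lambda}$. It remains to show that a budget of $MV$ is insufficient.

**Part 1.** Consider an algorithm of volume at most $MV$. A query belongs to *stage $i$* if the volume spent before it lies in $[(i-1)V,iV)$. In the *ideal run*, queries of stage $i$ are answered using $F^{(i)}$.

Let $\beta_{t,i}$ be the probability, in the ideal run, that query $t$ belongs to stage $i$ and that measuring its register just before the query selects an $i$-revealing point. To compute this probability we may simulate the first $t-1$ queries, aborting before any query that would bring the spent volume to $iV$ or more.

By Lemma 5.4(c), this simulation does not involve $v_u$ for $u\in U_i$. Each of these fewer than $2M$ vectors lies within $1/2$ of a given point with probability at most $2^{-k'}$.

The simulation involves $G^i$ only through queries of stage $i$, whose total width is less than $V$. Once the other data are fixed, these are queries to the instance $G^i$ of $\mathrm{Mean}(k,R)$. The selected block $y$ thus lies within $1/5$ of $s^i$ with probability at most $p$. Therefore

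$$\beta_t:=\sum_i\beta_{t,i}\le M\big(p+2M2^{-k'}\big)\le3e^{-18\Lambda}.$$

The real and ideal queries agree on table entries that are not revealing. On any state, their results differ in norm by at most twice the norm of the revealing part. Replace the queries one at a time and apply Jensen's inequality. The joint laws of instance and output in the two runs are then within total variation distance

$$\sum_{t\le MV}2\sqrt{\beta_t}\le4e^{-6\Lambda}.$$

The ideal run never involves $v_{\rm root}$, so its output has $\rho_{\rm root}\le1/5$ with probability at most $5^{-k'}$. The real run therefore succeeds with probability less than $2/3$ on average, and hence on some instance. The required volume exceeds

$$MV=\Omega\Big(\frac{dL\Delta}{\delta\epsilon^2\Lambda^3}\Big).$$

**Part 2.** Use the same ideal run, counting each query as one unit. By Lemma 5.4(c), an exact value of $F^{(i)}$ requires one linear query to $G^i$, so the bound on $\beta_t$ is unchanged. The real and ideal runs coincide until a revealing point is queried. This happens with probability at most $\sum_t\beta_t\le3e^{-15\Lambda}$. The required number of queries therefore exceeds

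$$MV=\Omega\Big(\frac{dL^2\Delta}{\delta\epsilon^3\Lambda}\Big).\qquad∎$$
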